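\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[neverdecrease]{paralist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\sgn}{sgn}
\def\M{\mathcal{M}}
\def\V{\mathcal{V}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\R{\mathbb{R}}
\def\T{^{\mathrm{T}}}
\def\ole{\overline{e}}
\def\olt{\overline{t}}

\title{Characterizing K-matroids by a~Single Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Foniok, Fukuda and Klaus carried the Fiedler--Pt\'ak theorem over to
oriented matroids by showing that eight conditions on a Z-matroid are
equivalent. We give a shorter proof of their theorem. It passes through a
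ninth condition, a domination principle, which follows from one vector
elimination and yields both inverse nonnegativity and the P-property at
once. The same principle gives their bound of $2n$ steps for simple
principal pivoting, with no use of minors.
\end{abstract}

\section{Introduction}

A real square matrix with no positive entry off the diagonal is called a
\emph{Z-matrix}, and one with only positive principal minors is called a
\emph{P-matrix}. The \emph{K-matrices} form the intersection of these two
classes. Within the first class, they can be recognized from the signs of
$x$ and $Mx$.

\begin{thm}[Fiedler--Pt\'ak~\cite{FP}]\label{thm:FP}
Each of the following is necessary and sufficient for a Z-matrix $M$ to be
a K-matrix:
\begin{compactenum}[\rm(a)]
\item $Mx>0$ for some $x\ge0$;
\item $Mx>0$ for some $x>0$;
\item $M$ has a nonnegative inverse;
\item every $x\ne0$ satisfies $x_k(Mx)_k>0$ for some $k$.
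\end{compactenum}
\end{thm}

Such sign conditions govern pivoting methods for the \emph{linear
complementarity problem (LCP)}, which asks for $w,z\ge0$ with $w=Mz+q$ and
$w\T z=0$. Todd~\cite{Todd} and Morris~\cite{Morris} developed the theory
of this problem in oriented matroids. Foniok, Fukuda and
Klaus~\cite[Theorem~5.4]{FFK} proved that the analogues of (a)--(d) and
their four duals are equivalent in every Z-matroid, realizable or not.
They deduced that simple principal pivoting needs at most $2n$ steps on a
K-matroid; a linear bound for K-matrices had been obtained in~\cite{FFGL}.

The proof in~\cite{FFK}, the only earlier one we know of, runs two
different elimination procedures. The first derives (c) from (b) by
repeated elimination against a positive vector. The second, which is the
longest part of the proof, derives (d) from (c): it eliminates against a
succession of fundamental circuits and then traces the signs of the final
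circuit back through the sequence.

In this paper we dispense with the second procedure and replace the first
by one elimination applied to a minimal counterexample. The idea is to
prove a statement that covers (c) and (d) together. For matrices it reads:
\begin{equation}\label{eq:dom}
\text{if there is no $k$ with $x_k<0$ and $(Mx)_k<0$, then $x\ge0$.}
\end{equation}
The hypothesis holds when $Mx\ge0$, which gives~(c). It holds for both $x$
and $-x$ when all products $x_k(Mx)_k$ are nonpositive, which gives~(d).
And it survives when the set of negative entries of $(Mx,x)$ shrinks,
which is why a minimal counterexample is easy to refute.

For matrices, \eqref{eq:dom} is classical. It is the \emph{domination
principle} of finite potential theory (see~\cite{CD,DMS}), and the usual
maximum-principle argument proves it by adding to $x$ the least multiple
of the vector in~(b) that makes it nonnegative. From~\cite{FFK} we take
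the idea of eliminating against a positive vector, the step from (a)
to~(b), and the use of orthogonality and duality to close the cycle of
implications. All of these steps are proved below; we assume only textbook
facts about oriented matroids.

The proof is in Section~\ref{sec:K}. As a by-product, the domination
principle characterizes K-matroids even without the Z-hypothesis. In
Section~\ref{sec:algo} we derive the pivoting bound from it, bypassing the
theorems on principal minors of P- and K-matroids that are used for this
purpose in~\cite{FFK}.

\section{Oriented matroids}

\subsection{Definitions and basic properties}

The material of this subsection is standard; see
\cite[Chapter~3 and Section~4.1]{OM}.

For a \emph{sign vector} $X\in\{+,0,-\}^E$ on a finite set $E$, let $X^+$
and $X^-$ be the sets of elements where $X$ is positive and negative. Their
union is the \emph{support} of~$X$. Inequalities such as $X_F\ge0$ or
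$X_F>0$ are required to hold at every element of $F\subseteq E$. The
\emph{composition} $X\circ Y$ agrees with $X$ on the support of~$X$ and
with $Y$ elsewhere. We call $X$ and $Y$ \emph{orthogonal} if the products
$X_eY_e$ either all vanish or take both signs.

\begin{defn}
An \emph{oriented matroid} $\M=(E,\V)$ is given by a set $\V$ of sign
vectors on~$E$, its \emph{vectors}, such that $0\in\V$, the set $\V$ is
closed under negation and composition, and the following
\emph{elimination axiom} holds. If $X,Y\in\V$ and $e\in X^+\cap Y^-$, then
some $W\in\V$ satisfies
\begin{equation}\label{eq:elim}
W_e=0,\qquad W_f=(X\circ Y)_f\quad\text{whenever }X_fY_f\ge0.
\end{equation}
\end{defn}

The \emph{circuits} are the nonzero vectors of minimal support. The
\emph{bases} are the maximal subsets of~$E$ that contain the support of no
circuit.

\begin{prop}\label{prop:basic}
Every oriented matroid $\M=(E,\V)$ has the following properties.
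\begin{compactenum}[\rm(i)]
\item If $X\in\V$ and $X_e\ne0$, then there is a circuit $C$ with
$C_e=X_e$, $C^+\subseteq X^+$ and $C^-\subseteq X^-$.
\item All bases have the same size, the \emph{rank}. For a basis $B$ and
$e\notin B$, exactly one circuit is positive at~$e$ and vanishes outside
$B\cup\{e\}$. It is the \emph{fundamental circuit} $C(B,e)$.
\item The sign vectors orthogonal to all circuits of $\M$ are the vectors
of an oriented matroid $\M^*=(E,\V^*)$, the \emph{dual}. Its bases are the
sets $E\setminus B$ with $B$ a basis of~$\M$, and $\M^{**}=\M$.
\end{compactenum}
\end{prop}

The \emph{covectors} and \emph{cocircuits} of $\M$ are the vectors and
circuits of~$\M^*$. We write $\C$ for the set of circuits and $\D$ for the
set of cocircuits.

\subsection{Complementarity and transposition}\label{sec:transpose}

We work in the setting of~\cite{FFK}. The ground set $E$ is the disjoint
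union of two $n$-element sets $S$ and $T$, which are exchanged by a fixed
involution $e\mapsto\ole$, and \emph{$S$ is a basis of~$\M$}. A subset
of~$E$ is \emph{complementary} if it contains no pair $\{e,\ole\}$. An
$n\times n$ matrix $M$ provides the example
$\V=\{\sgn(Mx,x):x\in\R^n\}$, with $Mx$ indexed by~$S$ and $x$ by~$T$.

Let $\tilde Y$ arise from a sign vector $Y$ by reversing its signs on~$S$.
The \emph{transpose} $\M\T$ is the oriented matroid with vectors
$\{\tilde Y:Y\in\V^*\}$, in which \emph{the roles of $S$ and $T$ are
exchanged}. This is legitimate because $T$ is a basis of~$\M^*$. Up to
relabelling, $\M\T$ is the reflected dual of~\cite{FFK}; in the example it
comes from the matrix~$M\T$.

The circuits of $\M\T$ are the $\tilde D$ with $D\in\D$. Since
$\tilde X_e\tilde D_e=X_eD_e$, its covectors are the $\tilde X$ with
$X\in\V$. Reversing $\tilde X$ on~$T$ gives $-X$, and hence
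$(\M\T)\T=\M$.

\section{P-matroids and Z-matroids}

A sign vector $X$ is \emph{sign-reversing} if $X_eX_{\ole}\le0$ for
all~$e$, and \emph{sign-preserving} if $X_eX_{\ole}\ge0$ for all~$e$. Thus
$X$ is sign-reversing exactly when $X^+$ and $X^-$ are both complementary.

\begin{defn}[see~\cite{Todd,FFK}]
We call $\M$ a \emph{P-matroid} if none of its circuits is sign-reversing.
We call it a \emph{Z-matroid} if every circuit $X$ satisfies, for all
$t\in T$,
\begin{equation}\label{eq:Z}
X_T\ge0\ \text{ and }\ X_{\olt}={+}\quad\implies\quad X_t={+}.
\end{equation}
\end{defn}

We need two elementary observations, which also appear in
\cite[Section~4]{FFK}.

\begin{lem}\label{lem:Z}
If $\M$ is a Z-matroid, then all its vectors satisfy~\eqref{eq:Z}, and
$\M\T$ is a Z-matroid.
\end{lem}

\begin{proof}
If a vector violates \eqref{eq:Z}, so does the circuit provided by
Proposition~\ref{prop:basic}(i) for $e=\olt$.

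For the second claim, let $D$ be a cocircuit with $D_S\le0$ and $D_t={+}$,
where $t\in T$. We have to show that $D_{\olt}\ne0$. By~\eqref{eq:Z}, the
circuit $C=C(S,t)$ is nonpositive on $S\setminus\{\olt\}$. So
$C_eD_e\ge0$ for all $e\ne\olt$, and $C_tD_t={+}$. Orthogonality forces
$C_{\olt}D_{\olt}={-}$.
\end{proof}

\section{K-matroids}\label{sec:K}

A \emph{K-matroid} is a Z-matroid that is also a P-matroid. The next
theorem is \cite[Theorem~5.4]{FFK} with the domination principle added as
condition~(e).

\begin{thm}\label{thm:main}
In a Z-matroid $\M$, each of the conditions below implies all the others.

\medskip\noindent
\begin{tabular}{@{}ll@{\qquad}ll@{}}
\textup{(a)} & $\exists X\in\V$: $X_S>0$, $X_T\ge0$; &
\textup{(a*)} & $\exists Y\in\V^*$: $Y_T>0$, $Y_S\le0$;\\
\textup{(b)} & $\exists X\in\V$: $X_S>0$, $X_T>0$; &
\textup{(b*)} & $\exists Y\in\V^*$: $Y_T>0$, $Y_S<0$;\\
\textup{(c)} & $\forall C\in\C$: $C_S\ge0\Rightarrow C_T\ge0$; &
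\textup{(c*)} & $\forall D\in\D$: $D_T\ge0\Rightarrow D_S\le0$;\\
\textup{(d)} & no circuit is sign-reversing; &
\textup{(d*)} & no cocircuit is sign-preserving;\\[1mm]
\textup{(e)} & \multicolumn{3}{l}{$\forall X\in\V$: if $X^-$ is
complementary, then $X_T\ge0$.}
\end{tabular}
\end{thm}

\begin{proof}~
\begin{description}
\item[\normalfont(a)${}\implies{}$(b):]
Apply \eqref{eq:Z} to the vector in~(a), as Lemma~\ref{lem:Z} allows.

\item[\normalfont(b)${}\implies{}$(e):]
Let $X$ be a counterexample to~(e) with $X^-$ minimal, and pick
$t\in T\cap X^-$. Then $\olt\notin X^-$. Eliminate $t$ between the
all-positive vector and~$X$. By~\eqref{eq:elim}, the resulting vector $W$
vanishes at~$t$ and is positive outside~$X^-$. So $W^-$ is a proper subset
of the complementary set~$X^-$, and minimality gives $W_T\ge0$. But
$W_{\olt}={+}$ and $W_t=0$, contrary to~\eqref{eq:Z}.

\item[\normalfont(e)${}\implies{}$(c) and (d):]
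Let $C$ be a circuit. If $C_S\ge0$, then $C^-\subseteq T$ is
complementary, so $C_T\ge0$. If $C$ is sign-reversing, then (e) applies to
both $C$ and~$-C$, so $C_T=0$. This is impossible because $S$ is a basis.

\item[\normalfont(c) or (d)${}\implies{}$(a*):]
If (a*) fails, then the sign vector that is negative on~$S$ and positive
on~$T$ is not orthogonal to some circuit~$C$. Replacing $C$ by $-C$ if
necessary, we have $C_S\ge0$ and $C_T\le0$. Also $C_T\ne0$, as $S$ is a
basis. Hence $C$ violates both (c) and~(d).
\end{description}

So far we have
\[
\text{(a)}\implies\text{(b)}\implies\text{(e)}\implies
\text{(c) and (d)}\implies\text{(c) or (d)}\implies\text{(a*)}.
\]
By the definition of the transpose, (a*)--(d*) are the conditions
(a)--(d) for~$\M\T$, which is a Z-matroid by Lemma~\ref{lem:Z}. Since
$(\M\T)\T=\M$, the same chain applied to~$\M\T$ gives
\[
\text{(a*)}\implies\text{(b*)}\implies\text{(c*) and (d*)}\implies
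\text{(c*) or (d*)}\implies\text{(a)}.\qedhere
\]
\end{proof}

The main theorem is now proved. The remainder of the paper records two
further uses of condition~(e).

\begin{cor}
An oriented matroid on $S\cup T$ with basis~$S$ is a K-matroid if and only
if it satisfies~\textup{(e)}.
\end{cor}

\begin{proof}
In view of Theorem~\ref{thm:main}, we need only deduce \eqref{eq:Z}
from~(e). Suppose that a circuit $C$ has $C_T\ge0$, $C_{\olt}={+}$ and
$C_t=0$ for some $t\in T$. The vector $X=C\circ(-C(S,t))$ then has
$X^-\cap T=\{t\}$ and $\olt\notin X^-$, so it violates~(e).
\end{proof}

\section{Algorithmic aspects}\label{sec:algo}

Let $\M$ be a K-matroid and let $\hat\M$ be a \emph{one-point extension}
of it: an oriented matroid of rank~$n$ on $E\cup\{q\}$, where $q\notin E$,
whose vectors vanishing at~$q$ restrict to exactly the vectors of~$\M$.
The complementarity problem for~$\hat\M$ asks for a nonnegative vector
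that is positive at~$q$ and whose support in~$E$ is complementary.

Every complementary $n$-element set $B\subseteq E$ is a basis of~$\hat\M$
(see also~\cite{Todd}), because a circuit supported in~$B$ would be
sign-reversing. A \emph{simple principal pivot algorithm} starts from any
such~$B$. If $C(B,q)$ is nonnegative, it is a solution and the algorithm
stops. Otherwise the algorithm selects, by an arbitrary rule, an element
$e$ where $C(B,q)$ is negative, and continues with
$B'=(B\setminus\{e\})\cup\{\ole\}$.

\begin{lem}\label{lem:mono}
Consider a pivot step from $B$ to $B'$, and put $C=C(B,q)$ and
$C'=C(B',q)$. If $t\in T$ and $C_t\ge0$, then $C'_t\ge0$.
\end{lem}

\begin{proof}
Eliminate $q$ between $C'$ and $-C$. This gives a vector $X$ of~$\M$ that
vanishes outside $B'\cup\{e\}$, where $e$ is the selected element. As
$C'_e=0$ and $C_e={-}$, we have $X_e={+}$. Thus $X^-\subseteq B'$ is
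complementary, and $X_T\ge0$ by Theorem~\ref{thm:main}(e). If we had
$C_t\ge0$ and $C'_t={-}$, then \eqref{eq:elim} would give $X_t={-}$.
\end{proof}

\begin{thm}[Foniok--Fukuda--Klaus~\cite{FFK}]
On a one-point extension of a K-matroid, a simple principal pivot
algorithm stops after at most $2n$ steps, whatever its rule and its
starting basis. If it starts from~$S$, it stops after at most $n$ steps.
\end{thm}

\begin{proof}
Each step moves one element $t\in T$ into or out of the basis. When $t$ is
outside the basis, the current circuit vanishes at~$t$. By
Lemma~\ref{lem:mono}, no later circuit is negative at~$t$, so $t$ is never
selected afterwards. Hence $t$ moves at most twice, first out and then in,
and at most once if it starts outside.
\end{proof}

\end{document}
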